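# On the Speed of Safe Equilibrium Exploration under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe equilibrium exploration (SEE) enlarges a feasible zone by extrapolating data with an assumed Lipschitz constant $L$. In the experiments that introduced it, a slight increase of $L$ reduces the explored zone from everything feasible to almost nothing. We ask whether $L$ limits how far SEE gets or only how fast it gets there. For Lipschitz control systems sampled with a small period $\Delta$, we prove that certifying a state $x$ takes $(T(x)+o(1))(L-1)/\Delta$ iterations, for almost every $x$ and all but countably many safety margins. The function $T$ does not depend on $L$. It is a minimum-time function in which regions enclosed by explored states are acquired at no cost. Under a stabilizability condition, the equilibrium itself has a limit independent of $L$. On a grid of spacing $\eta$, the collapse occurs at $L$ of order $\Delta/\eta$ and disappears as the grid is refined.

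## I. Introduction

An agent that learns on a physical system must satisfy its constraints while it learns. It can certify an untried action only by extrapolating from earlier data, which requires a regularity bound such as a Lipschitz constant. Underestimating this bound destroys safety, so users overestimate it. They therefore need to know what an overestimate costs.

One family of methods treats the dynamics as known and learns the constraint [2], [3]. Recent members bound the time needed to explore a safely reachable set [4], [5].

A second family learns the dynamics, using Lyapunov functions [6], reachability analysis [7], or Lipschitz extrapolation with a route back to a safe set [8]. The closest guarantee to ours is that of Prajapat et al. [9]. Under a kernel assumption, they explore a connected set of safe policies and prove upper and worst-case lower sample bounds. Saligrama [10] gives information-theoretic obstructions to safe adaptation. These results do not determine the certified region of a given system at a given stage.

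Yang, Zheng, and Li [1] introduced SEE, which alternates between the maximum feasible zone and the least uncertain model. On their double integrator, SEE recovers 100% of the true feasible zone at $L=1.90$ and 1.08% at $L=2.00$. They conclude that a large constant ends exploration early, and suggest lowering it toward the true value. This raises a question: *does $L$ determine where SEE stops, or only how quickly it moves?*

We answer this question for systems sampled at a high rate. There are three contributions.

1. We identify the scaling limit of the feasible zones, with its exact constant. One iteration is worth $\Delta/(L-1)$ units of physical time. No controllability or convexity of the constraint is needed.
2. We prove that the limiting equilibrium is independent of $L$ for a class that includes stabilizable linear systems and the pendulum.
3. We show that on a grid the collapse occurs when $L$ is comparable to the number of cells traveled in one step.

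The proofs borrow proximal descriptions of robust invariance [11], extremal aiming [12], and the use of relaxed limits for monotone schemes [13]. The main difficulty is that each SEE iteration solves an infinite-horizon game. The zone can therefore jump, and a local consistency calculation does not suffice.

## II. Preliminaries

### A. Problem description

Let $\mathcal X=\mathbb R^n$ and let $\mathcal U\subset\mathbb R^m$ be nonempty, compact, and convex. Distances $d$ are Euclidean, balls $B(x,r)$ are closed, and $d(\cdot,\emptyset)=\infty$. The constraint is $h(x)\le0$. For $z=(x,u)$, the true and prior models are

$$f(z)=x+\Delta v(z),\qquad \hat f_0(z)=B(f(z),\Delta\rho(z)).\tag{1}$$

The prior is centered at the true model, as in the experiments of [1]. The algorithm uses only the sets.

**Assumption 1.** The maps $v$ and $\rho\ge0$ are $\ell$-Lipschitz. The function $h$ is continuous and has compact sublevel sets.

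Let $M$ bound $|v|+\rho$ on $\{h\le1\}\times\mathcal U$. For the assumed constant $L>1$, put

$$\tau=\frac{\Delta}{L-1},\qquad \kappa=L-1-\ell\Delta=\frac\Delta\tau(1-\ell\tau),\qquad\gamma=\ell+1 .$$

A statement holds *for fast sampling* if it holds whenever $\Delta$ and $\tau$ are both small enough. Limits are taken as $(\Delta,\tau)\to0$. This covers every fixed $L>1$, and also $L\to\infty$ at any rate. We always take $\ell\tau\le1/2$, so that $\kappa\ge\ell\Delta$.

We often use the following inequality, valid for unit vectors $\nu$ and $s>0$:

$$|s\nu+p|\le s+\nu\cdot p+|p|^2/(2s).\tag{2}$$

### B. Feasible zone and least uncertain model

A zone $Z\subseteq\mathcal X\times\mathcal U$ is *feasible* under a set-valued model $\hat f$ if its state projection $\operatorname{proj}Z$ lies in $\{h\le0\}$ and contains $\hat f(z)$ for all $z\in Z$.

The *least uncertain model* $\hat f_Z(z)$ consists of the values $g(z)$ of all $L$-Lipschitz selections $g$ of $\hat f_0$ that equal $f$ on $Z$. Let $\Phi(Z)$ be the maximum feasible zone under $\hat f_Z$.

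**Lemma II.1.** *The following hold.*

*(a) $\hat f_Z(z)\subseteq\hat f_0(z)$, and $\hat f_Z(z)\subseteq B(f(w),L|z-w|)$ for all $w\in Z$.*

*(b) $\hat f_Z(z)\supseteq B\big(f(z),\min\{\Delta\rho(z),\kappa d(z,Z)\}\big)$.*

*(c) $\Phi$ is monotone and has compact values.*

*Proof.* Part (a) and monotonicity follow from the definitions.

For (b), let $e\ne0$ have length at most the stated radius, and set
$$g(w)=f(w)+(|e|-\kappa|w-z|)_+\,e/|e|.$$
This map has Lipschitz constant at most $1+\ell\Delta+\kappa=L$, equals $f$ on $Z$, and has $g(z)=f(z)+e$. It is a selection of $\hat f_0$ because $\kappa\ge\ell\Delta$.

Finally, $\Phi(Z)$ is bounded. Every selection $g$ above is continuous, so the closure of $\Phi(Z)$ is feasible and equals $\Phi(Z)$. ∎

By (b), $\hat f_\emptyset=\hat f_0$. Pruning successively is equivalent to pruning the original prior [1, Proposition IV.1]. Thus SEE is the iteration $Z_0=\emptyset$, $Z_{k+1}=\Phi(Z_k)$. Write

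$$X_k=\operatorname{proj}Z_k,\qquad N(x)=\inf\{k:x\in X_k\}.$$

The equilibria of [1] are the fixed points of $\Phi$. Let $Z_\infty$ be the least one. By the Knaster–Tarski theorem, it contains every $Z_k$ and lies in every $Z$ with $\Phi(Z)\subseteq Z$.

The zone $Z_k$ remains feasible under $\hat f_{Z_k}$. Hence, for any set $W$ of constraint-satisfying pairs,

$$\hat f_{Z_k}(z)\subseteq X_k\cup\operatorname{proj}W\ \ \forall z\in W\setminus Z_k\quad\Longrightarrow\quad W\subseteq Z_{k+1}.\tag{3}$$

## III. Exploration Time

We now define the limit object, which involves neither $L$ nor $\Delta$. A unit vector $\nu$ is a *proximal normal* to a closed set $D$ at $x\in D$ if $d(x+s\nu,D)=s$ for some $s>0$. Let

$$H(x,\nu)=\min_{u\in\mathcal U}\{\nu\cdot v(x,u)+\rho(x,u)\}.$$

This function is continuous, and it is $2\ell$-Lipschitz in $x$.

**Definition III.1 (Enclosure).** For $\delta\in\mathbb R$, a *$\delta$-enclosure* is a pair $(D,E)$ of compact sets $E\subseteq D\subseteq\{h<\delta\}$ with the following property. For some $\delta'<\delta$, we have $H(x,\nu)\le\delta'$ for every proximal normal $\nu$ to $D$ at every $x\in D\setminus E$. Points of $E$ are called *exits*.

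In a $0$-enclosure, the prior suffices to prevent escape except through the exits. Any compact subset of $\{h<0\}$ is an example, with its boundary as exit set. Sufficiently small translates of a $\delta$-enclosure are again $\delta$-enclosures.

**Definition III.2 (Exploration time).** A function $\varphi:\mathcal X\to[0,\infty]$ is *$\delta$-admissible* if it obeys two rules.

1. (Steering) $\varphi(\xi(0))\le t+\varphi(\xi(t))$ whenever $\xi:[0,t]\to\{h<\delta\}$ solves $\dot\xi=v(\xi,u)$ for a constant $u\in\mathcal U$.
2. (Enclosing) $\sup_D\varphi\le\sup_E\varphi$ for every $\delta$-enclosure, where $\sup_\emptyset\varphi=0$.

The *exploration time* $T_\delta$ is the pointwise supremum of all $\delta$-admissible functions. We write $T=T_0$ and $T_{0+}=\sup_{\delta>0}T_\delta$.

Enclosures without exits have time zero and form the seed. Steering costs physical time, and enclosing is free. Increasing $\delta$ adds instances of both rules, so $T_\delta$ is nonincreasing in $\delta$.

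**Definition III.3 (Blocking set).** A closed set $A$ is *$\delta$-blocking* if every $\delta$-enclosure that meets $A$ has an exit in $A$.

**Lemma III.1.** *The function $T_\delta$ is $\delta$-admissible and upper semicontinuous. For $0<t\le\infty$, the set $\{T_\delta\ge t\}$ is $\delta$-blocking.*

*Proof.* Both rules pass to suprema. They also pass to the upper semicontinuous envelope. For steering, apply the rule to trajectories with nearby initial states. For enclosing, apply it to small translates and use compactness of $E$. By maximality, $T_\delta$ equals its envelope.

Thus $\{T_\delta\ge t\}$ is closed. If $E$ misses this set, upper semicontinuity gives $\sup_ET_\delta<t$, so $D$ misses it too. ∎

## IV. Fast-Sampling Limit of Safe Exploration

### A. Expansion of the feasible zone

Let $\psi(x)$ be the infimum of all $t>0$ for which some neighborhood $V$ of $x$ satisfies $V\times\mathcal U\subseteq Z_{\lfloor t/\tau\rfloor}$ for fast sampling. By a finite cover, every compact subset of $\{\psi<t\}$ has such a neighborhood. We show that $\psi$ is $0$-admissible.

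**Lemma IV.1.** *The function $\psi$ obeys the enclosing rule.*

*Proof.* Let $(D,E)$ be a $0$-enclosure with $H\le-3\sigma<0$ at its normals outside $E$. Take $t>\sup_E\psi$ and $k=\lfloor t/\tau\rfloor$. Choose $\varepsilon>0$ such that $2\ell\varepsilon\le\sigma$, $D+B(0,\varepsilon)\subseteq\{h<0\}$, and $(E+B(0,\varepsilon))\times\mathcal U\subseteq Z_k$ for fast sampling.

Put into $W$ every pair $(x,u)$ with $d(x,D)\le\varepsilon/2$. Its successors under $\hat f_0$ lie within $\varepsilon/2+\Delta M\le3\varepsilon/4$ of $D$.

Now let $s=d(x,D)\in(\varepsilon/2,\varepsilon]$, with nearest point $y\in D$. If $y\in E$, then $x\in X_k$. Otherwise $\nu=(x-y)/s$ is a proximal normal outside $E$, so some $u$ satisfies $\nu\cdot v(x,u)+\rho(x,u)\le-2\sigma$. Add $(x,u)$ to $W$. By (2), each of its successors $x'$ satisfies

$$|x'-y|\le s-2\sigma\Delta+\Delta^2M^2/\varepsilon\le\varepsilon-\sigma\Delta.\tag{4}$$

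All successors of $W$ therefore lie in $D+B(0,\varepsilon)\subseteq X_k\cup\operatorname{proj}W$. By (3), $W\subseteq Z_{k+1}$, and hence $\psi\le t$ on $D$. ∎

**Lemma IV.2.** *The function $\psi$ obeys the steering rule.*

*Proof.* Let $\xi:[0,t]\to\{h<0\}$ be a trajectory with action $u$. Take $t_1>\psi(\xi(t))$ and $k_1=\lfloor t_1/\tau\rfloor$. Choose $r_0>0$ such that $B(\xi(t),r_0)\times\mathcal U\subseteq Z_{k_1}$ for fast sampling, and such that $h<0$ within $2r_0$ of the trajectory.

First, we move this ball backward along the trajectory. Define

$$c_0=\xi(t),\qquad c_{j+1}=c_j-\tau v(c_j,u),\qquad r_{j+1}=(1-\gamma\tau)r_j$$

up to $J=\lceil t/\tau\rceil$. The Euler points $c_j$ stay within $O(\tau)$ of the trajectory, and $c_J\to\xi(0)$. Also $r_j\ge r_*:=r_0e^{-\gamma t}/2$. We claim that $B(c_j,r_j)\times\{u\}\subseteq Z_{k_1+j}$.

For the induction step, write $c,r$ and $c',r'$ for consecutive values, and put $v_0=v(c,u)$. Take $x\in B(c',r')\setminus B(c,r)$. Let $w$ be the point of the segment $[c',x]$ with $|w-c|=r$. Write $w=c'+s\nu$ and $x=w+a\nu$, where $|\nu|=1$. Then $s+a\le r'$ and $s\ge r-\tau M\ge r_*/2$. Applying (2) to $w-c=s\nu-\tau v_0$ gives

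$$a\le r'-s\le\tau\big(-\gamma r-\nu\cdot v_0+\tau M^2/r_*\big).$$

Applying it to $f(w,u)-c'=s\nu+\Delta v(w,u)$ gives

$$|f(w,u)-c'|\le s+\Delta\big(\nu\cdot v_0+\ell r+\Delta M^2/r_*\big).$$

The pair $(w,u)$ has been explored. By Lemma II.1(a), every successor $x'$ of $(x,u)$ is within $La=a+(\Delta/\tau)a$ of $f(w,u)$. When the bounds are added, the terms $\nu\cdot v_0$ cancel:

$$|x'-c'|\le r'+\Delta\big(-r+(\Delta+\tau)M^2/r_*\big)\le r'-\Delta r_*/2.\tag{5}$$

The claim follows from (3).

Next, we obtain the other actions. We now have $B(\xi(0),r_*/2)\times\{u\}\subseteq Z_{k_1+J}$. Let $k\ge k_1+J$, $x\in B(\xi(0),r_*/4)$, and $(x,u')\in Z_k$. If $|u''-u'|\le r_*/(8L)$, then

$$\hat f_{Z_k}(x,u'')\subseteq B(x,\Delta M+r_*/8)\subseteq X_k,$$

so $(x,u'')\in Z_{k+1}$. Since $\mathcal U$ is convex, $O(L)$ iterations cover all actions. As $\tau L=\tau+\Delta\to0$, we conclude that $\psi(\xi(0))\le t_1+t$. ∎

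The cancellation in (5) is where the time unit $\Delta/(L-1)$ comes from.

### B. Confinement of the feasible zone

The next lemma rules out both faster motion and any jump that enclosures do not explain.

**Lemma IV.3 (Confinement).** *Let $0<\delta\le1$ and $0<r_*\le\bar r$, where*

$$4\ell\bar r<\delta,\qquad\{h\le0\}+B(0,\bar r)\subseteq\{h<\delta/2\}.$$

*For fast sampling, the following holds for all $r\in[r_*,\bar r]$, all $\delta$-blocking sets $A$, and all zones $Z$ with projection $Y$. If*

1. *$d(Y,A)\ge r$, and*
2. *$d(y+\tau v(y,u),Y)\ge(1+\gamma\tau)r$ for all $y\in A\cap\{h\le\delta/2\}$ and $u\in\mathcal U$,*

*then $d(\operatorname{proj}\Phi(Z),A)\ge r$.*

*Proof.* Suppose this fails along $(\Delta_j,\tau_j)\to0$, with data $r_j,A_j,Z^j,Y_j$. Put $W_j=\operatorname{proj}\Phi(Z^j)$. The distance $s_j=d(W_j,A_j)<r_j$ is attained at some $x_j\in W_j$ and $y_j\in A_j$.

Pass to a subsequence along which $r_j,s_j,x_j,y_j$ converge to $r,s,x,y$. By the selection theorem for closed sets [14, Chapter 4], we may also assume that $d(\cdot,W_j)$ and $d(\cdot,A_j)$ converge locally uniformly to the distance functions of closed sets $W\subseteq\{h\le0\}$ and $A$. Then $x\in W$, $y\in A$, and $d(x,A)=|x-y|=s$.

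It suffices to find a $\delta$-enclosure $(D,E)$ with $y\in D$ and $E\cap A=\emptyset$. For large $j$, its translate by $y_j-y$ is then a $\delta$-enclosure that meets $A_j$ and has no exit in $A_j$. This is a contradiction.

We need one estimate. Suppose $p\in W_j$ is nearest to a point $q\ne p$, and put $\nu=(q-p)/|q-p|$. Choose $u$ with $(p,u)\in\Phi(Z^j)$, and let
$$b=\min\{\Delta_j\rho(p,u),\ \kappa_jd(p,Y_j)\}.$$
By Lemma II.1(b), $p'=f(p,u)+b\nu$ belongs to $W_j$. Expanding $|q-p'|^2\ge|q-p|^2$ and using $|p'-p|\le\Delta_jM$ gives

$$\nu\cdot v(p,u)+\min\Big\{\rho(p,u),\ \frac{1-\ell\tau_j}{\tau_j}d(p,Y_j)\Big\}\le\frac{\Delta_jM^2}{2|q-p|}.\tag{6}$$

*Case 1: $s<r$.* Fix $s'\in(s,r)$ and set

$$D_0=\{p\in W:d(p,A)\le s'\},\qquad E_0=\{p\in W:d(p,A)=s'\}.$$

Let $\nu$ be a proximal normal to $D_0$ at $p\notin E_0$. The sets $D_0$ and $W$ agree near $p$. So for small $a>0$, the point $p$ is the unique point of $W$ nearest to $q=p+a\nu$. Points $p_j\in W_j$ nearest to $q$ therefore converge to $p$. By the first hypothesis,
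$$\liminf_j d(p_j,Y_j)\ge r-s'>0.$$
The second entry of the minimum in (6) thus tends to infinity, and in the limit $H(p,\nu)\le0$.

Translate $(D_0,E_0)$ by $y-x$. The result lies in $\{h<\delta/2\}$ and satisfies $H\le2\ell\bar r<\delta/2$ at its normals outside the exits. It contains $y$, and its exits are at distance at least $s'-s$ from $A$. This is the required enclosure.

*Case 2: $s=r$.* Apply (6) with $p=x_j$ and $q=y_j$, and call the resulting vector and action $\nu_j$ and $u_j$. We have $h(y_j)<\delta/2$. The second hypothesis, (2), and $s_j<r_j$ give

$$\begin{aligned}d(x_j,Y_j)&\ge(1+\gamma\tau_j)r_j-|s_j\nu_j+\tau_jv(y_j,u_j)|\\&\ge\tau_j\big((\gamma-\ell)r_j-\nu_j\cdot v(x_j,u_j)-o(1)\big).\end{aligned}$$

If the second entry attained the minimum in (6), the left side would be at least $r_j-o(1)$. The right side tends to zero, so the first entry attains it for large $j$. Hence $H(x,\nu)\le0$ for $\nu=(y-x)/r$, and therefore $H(y,\nu)<\delta/2$.

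Let $D$ be the closed ball with diameter $[x,y]$. It lies in $\{h<\delta/2\}$, meets $A$ only at $y$, and has outer normal $\nu$ there. Let $E$ be $D$ minus a small open ball around $y$. By continuity of $H$, the pair $(D,E)$ is the required enclosure. ∎

### C. Speed of safe exploration

**Theorem IV.1 (Scaling limit).** *Let $t>0$ and $0<\delta\le1$, and let $C\subseteq\{T<t\}$ be compact. For fast sampling,*

$$C\times\mathcal U\ \subseteq\ Z_{\lfloor t/\tau\rfloor}\ \subseteq\ \{T_\delta<t\}\times\mathcal U.$$

*Consequently, at every state $x$,*

$$T_{0+}(x)\le\liminf\frac{\Delta\,N(x)}{L-1}\le\limsup\frac{\Delta\,N(x)}{L-1}\le T(x).\tag{7}$$

*Proof.* Lemmas IV.1 and IV.2 give $\psi\le T$, which proves the first inclusion.

For the second, take $\bar r$ as in Lemma IV.3 and put

$$A_k=\{T_\delta\ge k\tau\},\qquad r_k=\bar r(1+2\gamma\tau)^{-k}.$$

For $k\tau\le t$ we have $r_k\ge r_*:=\bar re^{-2\gamma t}$. We prove by induction that $d(X_k,A_k)\ge r_k$ in this range. The case $k=0$ holds because $X_0$ is empty.

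Apply Lemma IV.3 with $Z=Z_k$, $r=r_{k+1}$, and $A=A_{k+1}$, which is $\delta$-blocking by Lemma III.1. The first hypothesis holds because $A_{k+1}\subseteq A_k$.

For the second hypothesis, let $\xi$ start at $y\in A_{k+1}\cap\{h\le\delta/2\}$ with constant action $u$. For small $\tau$, uniformly in $y$ and $u$, it stays in $\{h<\delta\}$ until time $\tau$. The steering rule gives $\xi(\tau)\in A_k$. Therefore

$$d(y+\tau v(y,u),X_k)\ge r_k-\ell M\tau^2\ge(1+\gamma\tau)r_{k+1},$$

provided $\ell M\tau\le\gamma r_*$. This completes the induction, and so $T_\delta<k\tau\le t$ on $X_k$. ∎

The two ends of (7) differ only where an arbitrarily small relaxation changes the exploration time by a fixed amount. A monotonicity argument, familiar from the theory of control sets [15], shows that this is exceptional.

**Corollary IV.1.1 (Exact speed).** *Add a safety margin $\lambda\ge0$ by replacing $(h,\rho)$ with $(h+\lambda,\rho+\lambda)$. For all but countably many $\lambda$, the resulting problem satisfies*

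$$\lim\frac{\Delta\,N(x)}{L-1}=T(x)\quad\text{for almost every }x.$$

*Proof.* The function $T_\delta$ of the new problem is the function $T_{\delta-\lambda}$ of the original one. For the original problem, $I(\delta)=\int e^{-T_\delta(x)}dx$ is nondecreasing. It is finite because $T_\delta=\infty$ outside $\{h<\delta\}$. Thus $I$ has at most countably many discontinuities. If it is continuous at $-\lambda$, dominated convergence shows that the two ends of (7) agree almost everywhere for the new problem. ∎

### D. Equilibrium of safe exploration

Theorem IV.1 concerns $O(1/\tau)$ iterations. To control the equilibrium, we must also exclude slower growth. We use a contraction condition in the spirit of [16].

**Assumption 2.** We have $0\in\operatorname{int}\mathcal U$. There are a positive definite matrix $P$ and constants $\mu,K>0$ with the following property. Let $h(y)\le0$, let $u$ range over a compact subset of $\operatorname{int}\mathcal U$, and let $e$ be sufficiently small, uniformly in $y$ and $u$. Then some $u'\in\mathcal U$ with $|u'-u|\le K|e|$ satisfies

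$$e^\top P\big(v(y,u)-v(y-e,u')\big)\le-\mu\,e^\top Pe.$$

For a stabilizable linear system, take $u-u'$ to be a stabilizing linear feedback of $e$. For the pendulum, choose $u'$ so that the velocity difference is $(e_2,-e_1-e_2)$.

**Theorem IV.2 (Independence of $L$).** *Let Assumption 2 hold. For $0<\lambda<1$, consider the problem with data $h+\lambda$, $\rho+\lambda$, and $\mathcal U_\lambda=(1-\lambda)\mathcal U$. Let $R_\lambda$ be the set where its exploration time is finite. For all but countably many $\lambda$, its equilibrium satisfies*

$$\operatorname{vol}\big(Z_\infty\mathbin{\triangle}(R_\lambda\times\mathcal U_\lambda)\big)\to0.$$

*Proof.* The open sets $R_\lambda$ are bounded and decrease with $\lambda$, so their volume is continuous at all but countably many $\lambda$. Exploration time is bounded on each compact $C\subseteq R_\lambda$. Theorem IV.1 therefore gives $C\times\mathcal U_\lambda\subseteq Z_\infty$ for fast sampling. It remains to prove, for each $\lambda'\in(0,\lambda)$, that $Z_\infty\subseteq R_{\lambda'}\times\mathcal U_\lambda$ for fast sampling.

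Put $\delta=(\lambda-\lambda')/2$ and $\|e\|^2=e^\top Pe$. Let

$$A'=\mathcal X\setminus R_{\lambda'},\qquad A=A'+\{e:\|e\|\le\varepsilon\}.$$

The set $A'$ is $0$-blocking for the $\lambda'$-problem. For small $\varepsilon$, translating any $\delta$-enclosure of the $\lambda$-problem by $-e$, with $\|e\|\le\varepsilon$, gives a $0$-enclosure of the $\lambda'$-problem. Hence $A$ is $\delta$-blocking for the $\lambda$-problem.

Let $u\in\mathcal U_\lambda$ and $y=a+e$, where $a\in A'$, $\|e\|\le\varepsilon$, and $h(y)+\lambda\le\delta/2$. For small $\varepsilon$, we have $h(a)+\lambda'\le-\delta$, and the action $u'$ of Assumption 2 lies in $\mathcal U_{\lambda'}$. By the steering rule, the trajectory $\xi$ from $a$ with action $u'$ has $\xi(\tau)\in A'$. For $\|\omega\|\le\mu\varepsilon/2$ and small $\tau$,

$$\|y+\tau v(y,u)+\tau\omega-\xi(\tau)\|^2\le(1-2\mu\tau)\|e\|^2+\mu\tau\varepsilon^2+O(\tau^2)\le\varepsilon^2 .$$

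Thus $B(y+\tau v(y,u),\gamma\tau r)\subseteq A$ for a fixed small $r>0$.

The zone $Z=\{x:d(x,A)\ge r\}\times\mathcal U_\lambda$ now satisfies both hypotheses of Lemma IV.3. Therefore $\Phi(Z)\subseteq Z$, and $Z_\infty\subseteq Z\subseteq R_{\lambda'}\times\mathcal U_\lambda$. ∎

For these systems, overestimating $L$ costs iterations but, in the limit, no volume.

## V. Examples

### A. Linear systems

For convex problems, the limit is the classical minimum time, and no exceptional margins occur. Let $v$ be linear, $h$ convex, and $0\in\mathcal U$. Let $S\subset\{h<0\}$ be an ellipsoid centered at the origin, with a strictly inward velocity available at each boundary point.

We use a prior of the type in [1]. It is exact on $S\times\mathcal U$. Elsewhere it consists of balls around $f$ of any radius at least $\rho_0\Delta$, where $\rho_0>\max_{\{h\le0\}\times\mathcal U}|v|$. Let $T_{\min}(x)$ be the minimum time to steer $x$ to $S$ within $\{h\le0\}$.

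**Proposition V.1.** *At every interior point of $\{T_{\min}<\infty\}$, we have $\tau N(x)\to T_{\min}(x)$.*

*Proof.* First, we prove the upper bound. The proof of Lemma IV.1, applied to $((1-\varepsilon)S,\emptyset)$, needs the prior only on $S$ and gives $\psi=0$ on $\operatorname{int}S$. The proof of Lemma IV.2 does not use the prior.

For small $a>0$, the state $(1+a)x$ can reach $S$ safely and remain there. Dividing that trajectory by $1+a$ gives a trajectory $\zeta$ from $x$ inside $\{h<0\}$. Let $\xi$ be a time-optimal trajectory from $x$. Then $(1-\theta)\xi+\theta\zeta$ stays in $\{h<0\}$ and is within $O(\theta)$ of $S$ at time $T_{\min}(x)$. From there it can enter $\operatorname{int}S$ in time $O(\theta)$. Approximating the control by a piecewise constant one and letting $\theta\to0$ gives $\psi(x)\le T_{\min}(x)$.

Next, we prove the lower bound. Put $S'=(1+\varepsilon)S$, with $\varepsilon$ small enough that $S'$ satisfies the conditions imposed on $S$. Choose a Lipschitz $\rho$ with values in $[0,\rho_0]$ that vanishes on $S$ and equals $\rho_0$ outside $S'$. The prior (1) is then contained in the given prior, so its zones are larger and the lower bound in (7) applies.

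Let $\varphi$ be the minimum time to reach $S'$ within $\{h\le\delta\}$. It obeys the steering rule. Its sublevel sets are convex, because $S'$ is convex and controlled invariant.

For small $\delta$, we have $H\ge\delta$ on $\{h\le\delta\}\setminus S'$. So in a $\delta$-enclosure, every point with a proximal normal belongs to $E\cup S'$. Each nonzero linear functional is maximized over $D$ at such a point. Hence $D\subseteq\operatorname{conv}(E\cup S')$, and $\varphi$ obeys the enclosing rule. Thus $T_\delta\ge\varphi$. Finally, weak compactness of controls gives $\varphi(x)\to T_{\min}(x)$ as $\varepsilon,\delta\to0$. ∎

For instance, take the double integrator with $|u|\le1$ and a small seed. A state at rest at distance $q$ needs about $2\sqrt q\,(L-1)/\Delta$ iterations, provided the constraints do not obstruct its bang-bang trajectory.

### B. An enclosed region

Without convexity, enclosing can change the answer completely. In the plane, let $\mathcal U$ be the unit disk and $S=B((5,0),1)$. Set

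$$v(x,u)=\min\{1,(|x|-1)_+\}\,u,\qquad h(x)=|x|-10,\qquad\rho=2d(x,S).$$

The origin cannot move, so it can never reach $S$. The prior does not certify it either, since the uncertainty overpowers the control along the negative first axis.

However, $(S,\emptyset)$ is a $0$-enclosure, and steering gives $T\le2\pi+2$ on the circle $|x|=2$. Enclosing extends this bound to the whole disk. SEE therefore certifies the origin within $(2\pi+2+o(1))/\tau$ iterations. A method that requires a route back to the seed never does.

### C. Grids

Finally, we recover the collapse. Restrict states to $\eta\mathbb Z^n$ and actions to a maximal $\eta$-separated subset of $\mathcal U$. Round $f$ to a nearest grid point. Let the prior consist of the grid points within $\Delta\rho$ of the rounded value, and let $Z_1$ be its maximum feasible zone. The rounded model has Lipschitz constant at most $L_0=1+\ell\Delta+\sqrt n$.

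**Proposition V.2 (Location of the collapse).**

*(a) For every compact $C\subseteq\{T<\infty\}$ there is $c>0$ such that SEE reaches every grid point of $C$ whenever $\Delta\le c$ and $L_0\le L\le c\Delta/\eta$.*

*(b) If $L\ge L_0+M\Delta/\eta$, then SEE stops at $Z_1$.*

*Proof.* For (a), note that $\tau\le\Delta$. Lemmas IV.1 and IV.2 use the uncertain model only through Lemma II.1(a) and (3), both of which hold on the grid. Repeat their proofs with every set restricted to the grid, now also requiring $L\eta/\Delta$ to be small. Replace each chosen action by a nearest grid action. Replace $w$ by a grid point of $B(c_j,r_j)$ within $O(\eta)$ of it.

Each successor estimate changes by $O(L\eta)$. This is absorbed by the slack, which is of order $\Delta$ in (4) and (5) and of order one elsewhere. The explored actions advance by at least $r_*/(8L)-2\eta\ge r_*/(16L)$ per iteration. Hence the first inclusion of Theorem IV.1 holds for grid pairs.

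For (b), take a constraint-satisfying pair outside $Z_1$. Change the rounded model at that pair alone to any value allowed by the prior. The result has Lipschitz constant at most $L_0+M\Delta/\eta\le L$, so nothing is pruned there. It follows that $Z_2$ is feasible under the prior, and $Z_2=Z_1$. ∎

Whenever learning is needed to reach $C$, the transition thus occurs at $L$ of order $\Delta/\eta$. At this scale the front would advance about one cell per iteration. The effect resembles the pinning of discrete interfaces [17].

## VI. Discussion

### A. Other exploration methods

Consider any method that, in each round, collects data only within a feasible zone of its model and retains all consistent $L$-Lipschitz dynamics. By monotonicity, its zones lie inside those of SEE, so it obeys the lower bound in (7). The upper bound needs only maximum feasible zones and the pruning in Lemma II.1(a). Comparing each transition with the data alone therefore achieves the same leading-order speed as computing the least uncertain model.

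### B. Choice of Lipschitz constant

When exploration stalls on a grid, lowering $L$ risks excluding the true model. Proposition V.2 offers a remedy without that risk: for fast sampling, refining the grid restores exploration of every compact subset of $\{T<\infty\}$.

### C. Limitations

Our results count iterations with exact data on the whole zone, as in [1], and do not count individual samples. They are asymptotic, so they do not predict the particular threshold $L=2$ in the coarse experiment of [1]. Without Assumption 2, we prove that the equilibrium contains every compact subset of $\{T<\infty\}\times\mathcal U$ for fast sampling, but we do not exclude further growth on longer time scales.

## VII. Conclusion

Under fast sampling, SEE behaves as a minimum-time front that absorbs every region it encloses. Each iteration advances this front by $\Delta/(L-1)$ units of physical time. The assumed Lipschitz constant enters the limit only through this factor, and under a stabilizability condition it does not affect the limiting equilibrium. On a grid, it stops exploration once the advance per iteration falls below the order of one cell.
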